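# Differential Privacy in Personalized Pricing When the Price Itself Is Protected: Minimax Regret with Nonparametric Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing privacy guarantees for personalized pricing exempt the customer's own price, because protecting it forces linear regret. We remove this exemption for strongly concave, nonparametric revenue functions with $d$-dimensional contexts. For every fixed privacy level $\varepsilon$, the best private pricing rule is randomized response over a finite menu of prices. We determine the minimax regret against this rule, up to logarithmic factors, in every dimension. Under central differential privacy of the entire price sequence, it is $T^{3/5}$ for $d\le2$ and $T^{(2d+1)/(2d+5)}$ for $d\ge3$. Under local differential privacy, with one budget covering both the price and the customer's report, it is $T^{5/7}$ for $d\le2$ and $T^{(4d+1)/(4d+5)}$ for $d\ge3$. The main tool is an inequality that converts unused privacy budget into revenue.

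## 1. Introduction

A personalized price carries information about the customer who receives it. An insurance quote can reveal a medical condition, and a discount can reveal income. The quote is also hard to conceal, since it appears in the seller's logs and on receipts.

Chen, Miao and Wang (2021) studied personalized pricing with nonparametric demand under central and local differential privacy (CDP and LDP). Their definitions deliberately leave a customer's own price unprotected. In their local algorithm, for example, the price is a known deterministic function of the hypercube containing the customer. Once two hypercubes have different prices, an observer of the price can tell them apart with certainty.

The exemption comes from an impossibility result: standard differential privacy forces linear regret (Shariff and Sheffet 2018; Chen, Simchi-Levi and Wang 2022). That result leaves open how much revenue a private seller can earn, and how quickly it can learn to earn it.

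We answer both questions. Let $V_\infty$ be the best expected revenue per customer, and let $V_\varepsilon$ be the best when the price must be $\varepsilon$-private. The usual regret of a private policy equals
$$T(V_\infty-V_\varepsilon)+R_T,$$
where $R_T\ge0$ is the cost of learning. Our contributions are as follows.

**The optimal private rule.** The value $V_\varepsilon$ is attained by randomized response over a finite menu (Theorem 1 and Lemma 2). Moreover, few customers are nearly indifferent, in revenue terms, between adjacent prices of a near-optimal menu. Such a *margin condition* is usually assumed in contextual bandits. Here it is a consequence of optimality.

**A near-optimal algorithm.** The optimal rule spends the whole privacy budget on the price and leaves none for learning. Our algorithm recovers budget from the nearly indifferent customers, whose prices can be randomized further at little cost. It attains the following exponents of $T$ (Theorem 2).

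| | Own price exempt, benchmark $V_\infty$ (Chen, Miao and Wang 2021) | Own price protected, benchmark $V_\varepsilon$, $d\le2$ | Own price protected, benchmark $V_\varepsilon$, $d\ge3$ |
|---|---|---|---|
| CDP | $\frac{d+2}{d+4}$ | $\frac35$ | $\frac{2d+1}{2d+5}$ |
| LDP | $\frac{d+1}{d+2}$ | $\frac57$ | $\frac{4d+1}{4d+5}$ |

For every $d\ge2$, the exponent for learning the best private rule is smaller than the one for learning the best unconstrained rule.

**Matching lower bounds.** All four new exponents are optimal (Theorem 3). The hard markets have a continuum of optimal menus, one of which is then slightly improved.

### 1.1 Related Literature

**Literature in data privacy.** Differential privacy is due to Dwork et al. (2006). Kairouz, Oh and Viswanath (2016) describe extremal local mechanisms. Ghazi et al. (2023) prove that randomized response on bins is optimal for a scalar label, when the loss is unimodal in both arguments. Theorem 1 extends their result to customers whose revenue curves need not be ordered by a scalar. Luu (2026) compares visible and hidden arms in finite-armed bandits. Ponte and Ferecatu (2026) relate an experiment's exploration probability to a randomized-response privacy level.

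**Literature in personalized pricing with demand learning.** The nonparametric model comes from Chen and Gallego (2021), and the closest work to ours is Chen, Miao and Wang (2021). Later results on local privacy cover parametric pricing (Zhao, Jiang and Yu 2024), nonparametric bandits (Ma et al. 2025) and general model classes (Chen and Rakhlin 2025). They also exempt the current action. Fallah et al. (2024) study static price discrimination when markets are masked.

We borrow adaptive binning with elimination from Perchet and Rigollet (2013), multilevel sampling from Giles (2008), hidden price bumps from Kleinberg and Leighton (2003), and moment matching from Lepski, Nemirovski and Spokoiny (1999). Our margin bound is a quantitative analogue of the fact that optimal quantizers put no mass on cell boundaries (Graf and Luschgy 2000).

### 1.2 Paper Organization

Sections 2 and 3 give the model and the privacy definitions. Section 4 studies optimal rules. Section 5 presents the algorithm, Section 6 proves the lower bounds, and Section 7 concludes.

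## 2. The Model and Assumptions

Customers $t=1,\dots,T$ have i.i.d. types $s_t=(x_t,y_t(\cdot))$. The context $x_t$ lies in $\mathcal X=[0,1]^d$ and has unknown law $P$. At a price $p\in[\underline p,\overline p]\subseteq[0,1]$, the demand is $y_t(p)\in[0,1]$. Only the demand at the offered price $p_t$ is realized. The unknown expected revenue is $f(p,x)=p\,\mathbb E[y_t(p)\mid x_t=x]$, and primes denote derivatives in $p$.

We make four assumptions.

- **(A1)** $P$ has a density between $1/C_X$ and $C_X$.
- **(A2)** $|f(p,x)-f(q,x')|\le C_L(|p-q|+\|x-x'\|_2)$.
- **(A3)** Each $f(\cdot,x)$ is twice continuously differentiable, satisfies $0<\sigma\le-f''\le C_H$, and has an interior maximizer $p^*(x)$.
- **(A4)** $\mathbb E|p^*(x)-p|\ge s_0>0$ for every $p$.

Compared with Chen, Miao and Wang (2021), we add the density lower bound and (A4), and we do not require $p^*$ to be Lipschitz. Any market in which $p^*$ is not almost surely constant satisfies (A4) for some $s_0$.

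A *rule* is a Markov kernel $K(dp\mid x)$, with value $V(K)=\mathbb E\int f(p,x)K(dp\mid x)$. It is *private* if $K(\cdot\mid x)\le e^\varepsilon K(\cdot\mid x')$ for all $x,x'$. Define
$$V_\varepsilon=\sup_{K\text{ private}}V(K),\qquad \operatorname{gap}(K)=V_\varepsilon-V(K),\qquad R_T=TV_\varepsilon-\mathbb E\sum_{t=1}^Tf(p_t,x_t).$$
In particular, $V_0$ is the revenue of the best uniform price.

Throughout, $c=e^\varepsilon-1$ and $\ell=\lceil\ln T\rceil$. Constants, including those hidden by $\lesssim$, may depend on $d$, $\varepsilon$ and the constants in (A1)–(A4). The notation $\tilde O$ also hides powers of $\ell$. We assume that $T$ exceeds a suitable constant.

## 3. Central and Local Differential Privacy

**Definition 1 (CDP).** The platform chooses $p_t$ after seeing $x_t$ and the history $(x_i,p_i,y_i(p_i))_{i<t}$. Its policy is $\varepsilon$-CDP if replacing any one type changes the probability of every event concerning $(p_1,\dots,p_T)$ by a factor of at most $e^\varepsilon$.

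**Definition 2 (LDP).** The platform sees only $o_t=(p_t,z_t)$, and the history consists of $o_{<t}$ and public coins. Given the history, the customer's device draws $p_t$ based on $x_t$, and then a report $z_t$ based on $(x_t,p_t,y_t(p_t))$. The policy is $\varepsilon$-LDP if, for every history, replacing $s_t$ changes the probability of every event concerning $o_t$ by a factor of at most $e^\varepsilon$.

**Proposition 1.** *Every $\varepsilon$-LDP policy is $\varepsilon$-CDP. Under either definition, the conditional rule $K_t$ used given the history is private. Hence $R_T=\mathbb E\sum_t\operatorname{gap}(K_t)\ge0$.*

*Proof.* Under LDP, the type $s_t$ enters only one factor of the joint law of $(o_1,\dots,o_T)$. This gives CDP, and privacy of $K_t$ is immediate.

Under CDP, fix $s_{<t}$ and change $x_t$. The law of $p_{<t}$ is unchanged, so the privacy inequality passes to the conditional law of $p_t$. For almost every history, this holds for almost every pair of contexts. We may modify $K_t$ on the exceptional null set. ∎

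Every private rule can be written as
$$K(dp\mid x)=(1+c\,\alpha(p\mid x))\,\nu(dp),\qquad 0\le\alpha\le1.\tag{1}$$
Indeed, take $\nu$ to be the largest measure below all the $K(\cdot\mid x)$. Conversely, every rule of this form is private. We say that $x$ has *slack $\eta$ at $p$* if $\eta\le\alpha(p\mid x)\le1-\eta$.

## 4. The Optimal Private Pricing Rule

A *menu* is a list $S$ of $k$ prices. Choosing a probability vector $\alpha(\cdot\mid x)$ on $S$ gives the private rule $(1+c\alpha)/(k+c)$. The best choice puts all of $\alpha$ on the most profitable entry, which is randomized response. Its value is
$$V(S)=\frac{\sum_{p\in S}\mathbb Ef(p,x)+c\,\mathbb E\max_{p\in S}f(p,x)}{k+c}.\tag{2}$$
Write $\operatorname{gap}(S)=V_\varepsilon-V(S)$.

**Theorem 1.** $V_\varepsilon=\sup_SV(S)$.

*Proof.* Rounding prices preserves privacy, so by (A2) it suffices to consider rules (1) with finite support. Put $N=\sum_p\nu(p)$. The quantity $m=\sum_p\alpha(p\mid x)\nu(p)=(1-N)/c$ does not depend on $x$, and $m\le N$. If $m=0$, a single price does at least as well as $K$.

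Otherwise, let $p(u)$ be the nondecreasing function on $[0,N)$ that takes each value $p$ on an interval of length $\nu(p)$. For $v\in[0,m)$, let $S_v$ list the prices $p(u)$ with $u\in(v+m\mathbb Z)\cap[0,N)$.

The function $u\mapsto f(p(u),x)$ is unimodal. Among weights in $[0,1]$ with integral $m$, its weighted integral is therefore maximized by the indicator of a half-open interval of length $m$. That interval meets each progression $v+m\mathbb Z$ exactly once. Thus
$$\sum_p\alpha(p\mid x)\nu(p)f(p,x)\le\int_0^m\max_{p\in S_v}f(p,x)\,dv.$$
It follows that
$$V(K)\le\int_0^m(|S_v|+c)V(S_v)\,dv\le(N+cm)\sup_SV(S),$$
and $N+cm=1$. ∎

For example, a menu of $\lceil e^{\varepsilon/3}\rceil$ equally spaced prices gives $V_\infty-V_\varepsilon\le(2+C_H)e^{-2\varepsilon/3}$.

In the next two proofs, extend $f(\cdot,x)$ to $\mathbb R$ by holding $f''$ constant beyond each endpoint. Clipping a price to $[\underline p,\overline p]$ can only raise revenue, so $V_\varepsilon$ is unchanged.

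**Lemma 1 (unused budget can be converted into revenue).** *For a finitely supported rule (1) and any price $p$,*
$$\nu(p)\Big(\mathbb E\big[\min\{\alpha(p\mid x),1-\alpha(p\mid x)\}\,|f'(p,x)|\big]\Big)^2\le\frac{2(1+c)C_H}{c^2}\operatorname{gap}(K).$$

*Proof.* Let $s(x)=\min\{\alpha,1-\alpha\}\operatorname{sign}f'(p,x)$ and $m=\mathbb E[s(x)f'(p,x)]$. Replace $p$ by the two prices $p\pm v$, offered with probabilities $\frac12\nu(p)(1+c\alpha\pm cs)$. The new rule has the form (1). By Taylor's theorem, it gains at least
$$\nu(p)\big[cvm-(1+c)C_Hv^2/2\big].$$
This cannot exceed $\operatorname{gap}(K)$. Maximize over $v$. ∎

Represent the best uniform price in the form (1) with $\alpha=1/2$. Since $|f'(p,x)|\ge\sigma|p-p^*(x)|$, Lemma 1 and (A4) give
$$V_\varepsilon-V_0\ge G:=\frac{c^2\sigma^2s_0^2}{4(1+c)(2+c)C_H}.$$
Set $k_0=\lceil2c/G\rceil$ and $\gamma=\min\{1,G/(2cC_L)\}$. Call a menu *regular* if $2\le k\le k_0$ and its prices are at least $\gamma/2$ apart. For adjacent prices $e=(p,q)$ with $p<q$, write $\Delta_e(x)=f(q,x)-f(p,x)$.

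Strong concavity gives the following implication:
$$|q-p|\ge\frac\gamma2,\quad f(q,x)\ge f(p,x)-\frac{\sigma\gamma^2}{16}\quad\Longrightarrow\quad f'(p,x)\operatorname{sign}(q-p)\ge\frac{\sigma\gamma}8.\tag{3}$$

**Lemma 2.**

*(a) Some optimal menu has $2\le k\le k_0$ and spacing at least $2\gamma$.*

*(b) Moving one price of $S$ by $v$ gives a menu with gap at most $2\operatorname{gap}(S)+C_Hv^2$.*

*(c) For every adjacent pair $e$ of a regular menu $S$ and every $u>0$,*
$$P(|\Delta_e|\le u)\lesssim u+\sqrt{\operatorname{gap}(S)}.$$

*Proof.* (a) By (2), $V(S)\le V_0+c/k$. Menus with $k=1$ or $k>k_0$ thus have gap at least $G/2$, and an optimum exists by compactness. Delete from it an entry at distance $v$ from another entry. Then
$$(k+c)V_\varepsilon-V_0-cC_Lv\le(k+c-1)V_\varepsilon,$$
so $v\ge G/(cC_L)$.

(b) Move the price by $+v$ and by $-v$, keeping $\alpha$ fixed. The linear terms cancel, so the two gaps sum to at most $2\operatorname{gap}(S)+C_Hv^2$. Both are nonnegative.

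(c) We may assume $u\le\sigma\gamma^2/16$. On $A=\{|\Delta_e|\le u\}$, (3) gives $f'(p,x)\ge\sigma\gamma/8$ and $f'(q,x)<0$. The best entry there is therefore $p$ or $q$. Splitting $\alpha$ equally between them on $A$ loses at most $uP(A)$. Lemma 1 yields $P(A)^2\lesssim\operatorname{gap}(S)+uP(A)$, which implies the claim. ∎

## 5. The Private-Menu-Elimination (PME) Algorithm

Define
$$(D,\lambda)=\begin{cases}(d,\ \max\{3,d+\tfrac12\})&\text{under CDP},\\[2pt](2d,\ \max\{5,2d+\tfrac12\})&\text{under LDP}.\end{cases}$$

**Theorem 2.** *The central and local versions of PME are $\varepsilon$-CDP and $\varepsilon$-LDP, respectively. Under (A1)–(A4), they satisfy*
$$R_T=\tilde O\big(T^{\lambda/(\lambda+2)}\big).$$

A *cell* is a dyadic subcube of $\mathcal X$. For a cell $B$, put $F_B(p)=\int_Bf(p,x)\,dP$ and $\Delta_e(B)=\int_B\Delta_e\,dP$. PME uses two subroutines, and every call uses fresh customers.

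**Algorithm 1 (Measure).** The inputs are a finitely supported rule (1), a price $p$, an accuracy $a\le1$, and a collection of cells of side $r$ whose points all have slack $\eta$ at $p$.

1. Serve $n'=\lceil\ell^2a^{-2}r^{-D}\rceil$ customers with the rule. For each input cell $B$, define
$$v_{t,B}=\mathbf 1\{x_t\in B,\ p_t=p\}\,\frac{p\,y_t(p)}{1+c\alpha(p\mid x_t)}.$$
2. Put $\varepsilon'=\ln(1+c\eta/(1+c))$. Under LDP, each customer reports $v_t$ plus independent Laplace noise of scale $1/\varepsilon'$ in every coordinate. Under CDP, add such noise once, to $\sum_tv_t$.
3. Return $\hat F_B(p)$, the noisy sum divided by $n'\nu(p)$.

The second subroutine learns which entries of a given menu suit each context.

**Algorithm 2 (Sort).** The inputs are a regular menu $S$ and a dyadic resolution $u\le1$. Start with $\mathcal C_1(x)=S$. Let $K_{S,r}$ denote the menu rule with $\alpha(\cdot\mid x)$ uniform on $\mathcal C_r(x)$. For $r=1/2,1/4,\dots,u$:

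1. For each $p\in S$, call Measure with rule $K_{S,2r}$ and accuracy $r$. Use the cells of side $r$ on which $\mathcal C_{2r}$ contains $p$ and another price. These cells have slack $1/k_0$.
2. On each cell $B$ with several candidates, form $\mathcal C_r$ by keeping those whose estimate $\hat F_B$ is within $\ell^2r^{d+1}$ of the largest. Keep singletons unchanged.

Return $K_{S,u}$.

Sorting every plausible menu would be too expensive. PME instead measures revenue at a few prices and interpolates between them. Its parameters depend on a phase $h$ and a level $r\ge h$. Put
$$a=h^2/r,\qquad n=a^{-2}r^{-D},$$
and choose a price spacing $b$ and a sampling probability $\beta$ as follows.

| Case | Condition | $b$ | $\beta$ |
|---|---|---|---|
| C | CDP | $\sqrt a$ | $1$ |
| L1 | LDP, with $d\le2$ or $r>h^{5/6}$ | $\min\{r,\sqrt a\}$ | $1$ |
| L2 | LDP, with $d\ge3$ and $r\le h^{5/6}$ | $\sqrt a$ | $r^{d+3}/h^4\le1$ |

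Let $u$ be the smallest power of two that is at least $\max\{r,b\}$.

**Algorithm 3 (PME).** Initially, the *active* menus are those on a price grid of mesh $1/T$ with $2\le k\le k_0$ and spacing at least $\gamma$. Run phases $h=1/2,1/4,\dots$, ending with the first value $h_T\le T^{-1/(\lambda+2)}$. In each phase, perform Steps 1–4 for $r=1,1/2,\dots,h$, and then Step 5.

1. **Choose nodes.** Divide the price range into blocks of length at most $\gamma b/2$, using $O(1/b)$ blocks. The *nodes* of a block are the smallest and largest prices in it that belong to active menus.

2. **Create slack.** For each node $p$, consider the active menus that meet its block. Select four of them, possibly repeated, whose next price above the block is smallest or largest, or whose next price below it is smallest or largest. A missing neighbor counts as $+\infty$ above and $-\infty$ below. In each selected menu, move the price in the block to $p$, and sort to resolution $u$. Let $K'$ be the average of the four resulting rules. Let $\mathcal D$ consist of the cells of side $r$ on which $K'$ has $0<\alpha(p\mid x)<1$.

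3. **Build a base rule.** In cases C and L2, for each node $p$, sort an active menu containing $p$ to a dyadic resolution within a factor of two of $n^{-1/(D+2)}$. Call the result $K_0$.

4. **Measure.** Mark each cell of side $2r$ independently with probability $\beta$. For each node $p$, call Measure with accuracy $a$ on the cells of its set $\mathcal D$ whose parent is marked. When $r=1$, use the single cell $\mathcal X$. The rule used is:
   - in case C, $(1-a)K_0+aK'$;
   - in case L1, $K'$;
   - in case L2, $K_0$ with $\alpha$ made uniform over its menu on the measured cells.

5. **Eliminate.** Compute the estimates $\hat V(S)$ defined below. Discard every menu whose estimate is more than $\ell^3h^2/8$ below the largest.

After the last phase, sort any active menu to resolution $h_T$ and use the resulting rule. Stop whenever the horizon ends.

When rules are averaged, we average both $\nu$ and $\alpha\nu$ in (1). The component used for a given customer is not revealed.

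To define $\hat V$, note that concavity gives
$$\max_{p\in S}f(p,x)=f(\min S,x)+\sum_e\Delta_e(x)_+,\tag{4}$$
where the sum is over adjacent pairs. For a cell $A$ with children $B$, define
$$\iota_e(A)=\sum_B\Delta_e(B)_+-\Big(\sum_B\Delta_e(B)\Big)_+.$$
Estimate $F_B$ at each active price by linear interpolation between the nodes of its block. Let $\hat\iota_e(A)$ be the resulting plug-in estimate, set to zero if a required measurement is missing. Estimate $\mathbb E[\Delta_e(x)_+]$ by
$$\hat\Delta_e(\mathcal X)_++\sum_{h\le r\le1/2}\ \frac1{\beta}\sum_{A\text{ marked, of side }2r}\hat\iota_e(A).\tag{5}$$
Each term uses the measurements and the value of $\beta$ from its own level. Substituting (5) and $\hat F_{\mathcal X}$ into (2) and (4) gives $\hat V(S)$.

### 5.1 Privacy Analysis

We first check the slack in Step 4. Put $\eta_0=1/(4k_0(k_0+c))$. For $K'$, each of $\alpha\nu$ and $(1-\alpha)\nu$ at $p$ is either zero or at least $\eta_0$. The measured cells therefore have slack $a\eta_0$, $\eta_0$ and $1/k_0$ in cases C, L1 and L2, respectively. When $r=1$, we have $u=1$ and $\mathcal D=\{\mathcal X\}$.

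**Proposition 2.** *PME has the privacy guarantees stated in Theorem 2.*

*Proof.* Consider one call of Measure. Under LDP, take the density of $(p_t,z_t)$. Under CDP, take the joint density of all the call's prices and its noisy sum. In either case, the density depends on $s_t$ only through the factor
$$(1+c\alpha(p_t\mid x_t))\,Q_t,$$
where $Q_t$ is the ratio of the Laplace densities with and without the shift $v_t$.

If $v_t=0$, then $Q_t=1$. Otherwise the customer has slack $\eta$, and $e^{-\varepsilon'}\le Q_t\le e^{\varepsilon'}$ because $\|v_t\|_1\le1$. The choice of $\varepsilon'$ gives
$$(1+c\eta)e^{-\varepsilon'}\ge1,\qquad(1+c-c\eta)e^{\varepsilon'}\le1+c.$$
The factor thus always lies in $[1,e^\varepsilon]$. For customers who contribute to no released statistic, it is simply $1+c\alpha$.

Each customer appears once, and later calls depend only on released values and the platform's coins. The bound therefore holds for the whole interaction. ∎

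### 5.2 Regret Analysis

Every call of Measure has $\nu(p)\ge1/(k_0+c)$. It also has $\eta\gtrsim a$ under CDP and $\eta\gtrsim1$ under LDP. The variables $v_{t,B}$ lie in $[0,1]$, with mean $\nu(p)F_B(p)$ and variance $O(r^d)$.

Put $L=\ell^{3/2}$. Outside an event of probability $O(e^{-L})$, Bernstein's inequality bounds the sampling error by $O(\sqrt{r^dL/n'}+L/n')$. With the same probability, the Laplace error is $O(L/(an'))$ under CDP and $O(\sqrt{L/n'})$ under LDP. Hence
$$|\hat F_B(p)-F_B(p)|\le ar^d.\tag{6}$$

We use only polynomially many events of this kind. Their failure contributes $o(1)$ to the expected regret, so we assume below that they all hold.

**Lemma 3.** *The set $\mathcal C_u(x)$ contains every price of $S$ whose revenue at $x$ is within $\ell u$ of the best in $S$. It contains only prices within $\ell^3u$ of the best. Moreover,*
$$\operatorname{gap}(K_{S,u})=\tilde O(\operatorname{gap}(S)+u^2),$$
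*and Sort incurs regret $\tilde O(u^{-D-2}\operatorname{gap}(S)+u^{-D})$.*

*Proof.* Both inclusions hold at resolution 1. Suppose they hold at $2r$, and let $x$ lie in a cell of side $r$.

A price within $\ell r$ of the best belongs to $\mathcal C_{2r}(x)$. By (A1), (A2) and (6), its estimated deficit is $O(\ell r^{d+1})$, so it is kept. Conversely, comparing a retained price with the best one shows that its true deficit is $O(\ell^2r)\le\ell^3r$.

If $|\mathcal C_r(x)|\ge2$, unimodality gives an adjacent pair with $|\Delta_e(x)|\le\ell^3r$. If $|\mathcal C_r(x)|=1$, the candidate is the best entry. Lemma 2(c) therefore gives
$$\operatorname{gap}(K_{S,r})-\operatorname{gap}(S)\lesssim\ell^3r\big(\ell^3r+\sqrt{\operatorname{gap}(S)}\big).$$
Step $r$ uses $\tilde O(r^{-D-2})$ customers. Summing over $r$ proves the last claim. ∎

Say that phase $h$ is *valid* if, at its start, every active menu has gap at most $\ell^3h^2$. The next lemma shows that four menus supply slack wherever any active menu needs it.

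**Lemma 4.** *In a valid phase, fix a level and a node $p$.*

*(a) $\operatorname{gap}(K')=\tilde O(u^2)$, and the cells of $\mathcal D$ have total probability $\tilde O(u)$.*

*(b) Let $e$ be an adjacent pair of an active menu, with an endpoint in the block of $p$. If $|\Delta_e(x)|\lesssim r$, then $x$ lies in a cell of $\mathcal D$.*

*Proof.* (a) The four moved menus are regular. Lemma 2(b) bounds their gaps by $\tilde O(u^2)$, and Lemma 3 gives the same bound for $K'$.

On $\mathcal D$, one of the four candidate sets contains a price $q\ne p$. This price satisfies $f(q,x)\ge f(p,x)-\ell^3u$. If $\ell^3u\le\sigma\gamma^2/16$, then (3) gives $|f'(p,x)|\gtrsim1$ on $\mathcal D$, and Lemma 1 bounds its probability by $O(\sqrt{\operatorname{gap}(K')})$. Otherwise the claimed bound is trivial.

(b) By symmetry, suppose the other endpoint $q$ of $e$ lies above the block. By (A2), $|f(q,x)-f(p,x)|\lesssim u$.

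In the menu with the smallest upper neighbor $q_1$, we have $p<q_1\le q$. Concavity gives $f(q_1,x)\ge f(p,x)-O(u)$. By Lemma 3, its candidate set is not $\{p\}$, so $\alpha(p\mid x)<1$ for $K'$.

The menu with the largest upper neighbor has no price in $(p,q)$. Outside that interval, $f(\cdot,x)$ lies below the line through its values at $p$ and $q$, which has slope $O(u)$. Hence $p$ is within $O(u)$ of the best entry and is a candidate. Thus $\alpha(p\mid x)>0$. ∎

**Lemma 5.** *In a valid phase, $|\hat V(S)-V(S)|\lesssim\ell^{5/2}h^2$ for every active menu.*

*Proof.* Since $|F_B''|\lesssim r^d$ and $b^2\le a$, interpolation and (6) give error $O(ar^d)$ at every active price. In particular, $\hat F_{\mathcal X}$ has error $O(h^2)$.

Fix an adjacent pair $e$ of an active menu. Telescoping gives
$$\sum_{B\text{ of side }h}\Delta_e(B)_+=\Delta_e(\mathcal X)_++\sum_{h\le r\le1/2}\ \sum_{A\text{ of side }2r}\iota_e(A).$$
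The left side differs from $\mathbb E[\Delta_e(x)_+]$ only through cells where $\Delta_e$ changes sign. On those cells $|\Delta_e|\lesssim h$, so Lemma 2(c) bounds the difference by $O(\ell^{3/2}h^2)$.

Now fix $r$. Call a cell $A$ of side $2r$ *critical* if $|\Delta_e|\le C_1r$ somewhere in $A$. Since $a\le r$, we can choose the constant $C_1$ so large that, in a noncritical cell, all true and estimated child values have the same sign. Such a cell has $\iota_e=\hat\iota_e=0$.

On a critical cell, $|\Delta_e|\lesssim r$ everywhere and $0\le\iota_e(A)\lesssim r^{d+1}$. By (A1) and Lemma 2(c), there are $O(N)$ critical cells, where $N=\ell^{3/2}r^{1-d}$. For a marked critical cell, Lemma 4(b) shows that every required measurement is available, so $|\hat\iota_e-\iota_e|\lesssim ar^d$.

If $\beta=1$, the error at this level is $O(Nar^d)=O(\ell^{3/2}h^2)$.

In case L2, $\beta N=\ell^{3/2}(r/h)^4\ge L$. Apply Bernstein's inequality to the marks. With probability $1-O(e^{-L})$, only $O(\beta N)$ critical cells are marked, and
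$$\Big|\frac1\beta\sum_{A\text{ marked}}\iota_e(A)-\sum_A\iota_e(A)\Big|\lesssim r^{d+1}\sqrt{NL/\beta}=\ell^{3/2}h^2.$$
The same error bound follows. A union bound covers the $O(T^2)$ pairs. Finally, sum over $O(\ell)$ levels and at most $k_0$ pairs per menu. ∎

**Lemma 6.** *A valid phase has expected regret $\tilde O(h^{-\lambda})$.*

*Proof.* Fix a level and omit logarithmic factors. There are $O(1/b)$ nodes, and $n=h^{-4}r^{2-D}$. The sorts in Step 2 cost $u^{-D}\le nh^2$ per node.

*Base rules.* By Lemma 3, learning and using $K_0$ costs $nh^2+n^{D/(D+2)}$ per node. In cases C and L2, these costs total
$$\frac{\sqrt r}h\big(nh^2+n^{D/(D+2)}\big).$$
Each term is a power of $r$, so it suffices to check $r=h$ and $r=1$. The resulting exponents of $1/h$ are $D+\frac12$, $3$ and $1+\frac{4D}{D+2}$. For every positive integer $D$, these are at most $\max\{3,D+\frac12\}\le\lambda$.

*Case C.* Mixing in $K'$ adds $nau^2\lesssim n(h^2r+h^4/r^2)\lesssim nh^2$ per node, which is covered by the preceding bound.

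*Case L1.* Here $u=r$, and the total cost is
$$nr^2/b=\max\{h^{-4}r^{3-2d},\ h^{-5}r^{9/2-2d}\}.$$
For $d\le2$, both terms are at most $h^{-5}$. For $d\ge3$, the second is at most $h^{-2d-1/2}$. So is the first, because $r^{-3}\le h^{-5/2}$ and $r^{6-2d}\le h^{6-2d}$.

*Case L2.* Here $u\le2b$. The marks are drawn after the sorts, so the measured cells have expected probability $\tilde O(\beta u)$ by Lemma 4(a). The extra cost over all nodes is of order
$$n\beta=h^{-8}r^2r^{3-d}\le h^{-d-10/3}\le h^{-2d-1/2}.$$
Summing over the levels proves the lemma. ∎

*Proof of Theorem 2.* Rounding the menu of Lemma 2(a) to the grid gives an initially active menu $S^\circ$ with gap at most $C_L/T$. The first phase is valid.

In a valid phase, Lemma 5 bounds all estimation errors by $\ell^3h^2/32$. Thus $S^\circ$ survives, and every survivor has gap at most
$$\tfrac3{16}\ell^3h^2+C_L/T\le\ell^3(h/2)^2.$$
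By induction, all phases are valid. Lemmas 3 and 6 now give
$$R_T=\tilde O(h_T^{-\lambda}+Th_T^2)=\tilde O\big(T^{\lambda/(\lambda+2)}\big).$$
Gaps are nonnegative, so the bound also holds if the horizon ends during a phase. ∎

## 6. Lower Bounds for Algorithms with $\varepsilon$-CDP and $\varepsilon$-LDP

**Theorem 3.** *Fix $d\ge1$ and $\varepsilon>0$. Take the price range $[1/4,3/4]$, with $C_X=C_L=1$, $\sigma=1/2$, $C_H=2$, and $s_0=s_0(d,\varepsilon)$ sufficiently small. For every $\varepsilon$-CDP or $\varepsilon$-LDP policy, some market satisfying (A1)–(A4) has*
$$R_T\gtrsim T^{\lambda/(\lambda+2)}/\ell^5,$$
*with the corresponding value of $\lambda$.*

### 6.1 Construction of Adversarial Problem Instances

We start with a market in which a continuum of menus is optimal. Put $\kappa=c/(2+c)$.

**Lemma 7.** *There are $\zeta\in(0,1/2)$, $\xi>1$ and a symmetric law $\mu$ on $[-2/\kappa,2/\kappa]$ with the following properties. The law consists of atoms at $\pm\xi$ and a density bounded away from zero. For $g\sim\mu$, define*
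$$\Lambda_0(g)=-\frac12+\frac{\mathbf 1\{|g|=\xi\}}{\mu\{\pm\xi\}},\qquad\phi_0(q,g)=gq-\frac{q^2}2-\Lambda_0(g).$$
*Then:*

*(a) $\kappa\,\mathbb E|g-v|=\sqrt{1+v^2}$ for $|v|\le\zeta$;*

*(b) $\mathbb E[\phi_0+c(\phi_0)_+]\le0$ for every $q\in\mathbb R$;*

*(c) $\phi_0(q,\xi)\gtrsim1$ for $|q-1|\le2\zeta$.*

*Proof.* Let $m(v)=(2\kappa)^{-1}(1+v^2)^{-3/2}$. Give $\mu$ density $m$ on $[-\zeta,\zeta]$ and $\zeta m$ on the rest of the interval. Split the remaining mass between $\pm\xi$, choosing $\xi$ so that $\mathbb E|g|=1/\kappa$. As $\zeta\to0$, the atoms' total mass tends to 1, $\xi\to1/\kappa$, and $\Lambda_0(\pm\xi)\to1/2$.

On $(-\xi,\xi)$, the even function $\mathbb E|g-v|$ has second derivative equal to twice the density. The function $\sqrt{1+v^2}/\kappa$ has second derivative $2m$ and the same value at zero. Hence $\kappa\mathbb E|g-v|\le\sqrt{1+v^2}$ on $(-\xi,\xi)$, with equality on $[-\zeta,\zeta]$. This proves (a).

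Fix a compact neighborhood $U\subseteq[1/2,2]$ of 1 on which $q/\kappa>(q^2+1)/2$. For small $\zeta$, we have $\phi_0(q,\xi)\gtrsim1$ and $\phi_0(q,-\xi)<0$ on $U$, which proves (c).

For $q\in U$, put $v=(q^2-1)/(2q)$. Then
$$\mathbb E\phi_0=-\frac{q^2+1}2,\qquad\mathbb E(\phi_0)_+=q\,\mathbb E(g-v)_+-\frac12.$$
Consequently,
$$\mathbb E[\phi_0+c(\phi_0)_+]=\frac{cq}2\Big(\mathbb E|g-v|-\frac{\sqrt{1+v^2}}\kappa\Big)\le0.$$
Symmetry handles $-U$. As $\zeta\to0$, the expression in (b) converges uniformly on compact sets to
$$\max\Big\{-\frac{q^2+1}2,\ -\frac{2+c}4(|q|-1)^2\Big\},$$
which is bounded away from zero outside $U\cup-U$. For $|q|\ge5/\kappa$, $\phi_0$ is negative everywhere. Thus (b) holds for small $\zeta$. ∎

Let $\rho>0$ be a small constant with $2\rho/\kappa\le1/16$, and let $\mu_\rho$ be the law of $\rho g$. Take $P$ uniform and index prices by $q=p-1/2$. Let $g_0(x)$ be the quantile function of $\mu_\rho$, applied to the first coordinate of $x$. It is 1-Lipschitz for small $\rho$. Define
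$$f_0(q,x)=\frac18+g_0(x)q-\frac{q^2}2,\qquad\Lambda(x)=\frac18+\rho^2\Lambda_0(g_0(x)/\rho),\qquad\bar V=\mathbb E\Lambda=\frac18+\frac{\rho^2}2.$$

For each revenue function $f$ below, demand is $y_t(p)=\mathbf 1\{U_t\le f/p\}$, with $U_t$ independent and uniform on $[0,1]$. All purchase probabilities lie in $[1/12,3/4]$.

Put $\phi=f-\Lambda$ and $\Psi(q)=\mathbb E[\phi+c\phi_+]$. Substituting (1) gives, for every private rule,
$$V(K)=\bar V+\int\Psi\,d\nu-c\int\mathbb E\big[(1-\alpha)\phi_++\alpha\phi_-\big]\,d\nu.\tag{7}$$
Here $\phi_-=(-\phi)_+$, and $\nu$ is at most the marginal law of the price. For $f_0$, Lemma 7(b) gives $\Psi\le0$, so $V_\varepsilon\le\bar V$.

Next let $S_v$ be the menu with prices $q^\pm(v)=v\pm\sqrt{\rho^2+v^2}$. Suppose that, at these two prices, revenue has the form $\frac18+gq-q^2/2$ with $\mathbb Eg=0$. Then (2) gives
$$V(S_v)=\frac18-v^2-\frac{\rho^2}2+\kappa\sqrt{\rho^2+v^2}\;\mathbb E|g-v|.\tag{8}$$
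By Lemma 7(a), every $S_v$ with $|v|\le\zeta\rho$ attains $\bar V$ under $f_0$.

Fix a smooth function $\omega:\mathbb R\to[0,1]$, supported on $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Fix also a large constant $w$. Each perturbation below changes $f''$ by at most $1/2$ and $f'$ by $o(1)$. Hence $p^*=1/2+g_0+o(1)$, and the two atoms ensure (A4). Assumptions (A1)–(A3) follow directly from the definitions.

### 6.2 The Cost of Finding the Right Prices

**Lemma 8.** *Every policy has worst-case regret $\gtrsim T^{3/5}$ under CDP and $\gtrsim T^{5/7}$ under LDP.*

*Proof.* Choose $J\asymp1/h$ points $v_i\in[-\zeta\rho/2,\zeta\rho/2]$, spaced $5wh$ apart. The windows $W_i=\{|q-q^+(v_i)|\le wh\}$ are disjoint. Fix a nonzero Lipschitz function $\varphi:\mathcal X\to[0,1]$ supported on $\{g_0=\rho\xi\}$, and set
$$f_i=f_0+h^2\,\omega\Big(\frac{q-q^+(v_i)}{wh}\Big)\varphi(x).$$

Under $f_i$, the menu $S_{v_i}$ earns at least $\bar V+c_1h^2$ for a constant $c_1>0$. Also $\Psi\le(1+c)h^2\mathbf 1_{W_i}$. If $N_i$ counts the prices in $W_i$, then (7) gives
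$$R_T(f_i)\ge h^2\big(c_1T-(1+c)\mathbb E_iN_i\big).\tag{9}$$
Let $I_i$ be the Kullback–Leibler divergence of the history under $f_0$ from the history under $f_i$. Pinsker's inequality gives
$$\frac1J\sum_i\mathbb E_iN_i\le\frac TJ+T\sqrt{\frac1{2J}\sum_iI_i}.\tag{10}$$

Under CDP, the chain rule gives $I_i\lesssim h^4\mathbb E_0N_i$, so $\sum_iI_i\lesssim h^4T$. Take $h$ to be a small constant times $T^{-1/5}$. Then (9) and (10) prove the claim.

Under LDP, condition on the history. For a customer with context $x$ and constant demand $y\in\{0,1\}$, write the law of $o_t$ as $(1+c\alpha_y(o\mid x))\nu(do)$. The price marginal does not depend on $y$, so (7) holds with either $\alpha_y$. Lemma 7(c) then gives, under $f_0$,
$$\operatorname{gap}(K_t)\gtrsim\sum_i\int_{q\in W_i}\mathbb E[\varphi(2-\alpha_0-\alpha_1)]\,d\nu\ge\sum_i\int_{q\in W_i}\mathbb E[\varphi|\alpha_1-\alpha_0|]\,d\nu.$$

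The $\nu$-densities of $o_t$ under $f_0$ and $f_i$ are at least 1. They differ by $O(h^2)\mathbf 1_{W_i}\mathbb E[\varphi|\alpha_1-\alpha_0|]$. Bounding each round's divergence by the chi-square divergence yields $\sum_iI_i\lesssim h^4R_T(f_0)$.

Take $h=T^{-1/7}$. Either $R_T(f_0)\gtrsim h^{-5}$, or (9) and (10) give $\max_iR_T(f_i)\gtrsim Th^2$. Both quantities equal $T^{5/7}$. ∎

### 6.3 The Cost of Finding the Right Customer Segments

**Lemma 9.** *For $d\ge2$, every policy has worst-case regret $\gtrsim T^{(2D+1)/(2D+5)}/\ell^5$.*

*Proof.* Set $1/h=\lceil(T\ell^4)^{2/(2D+5)}\rceil$.

**Step 1: two priors with matching moments.** Let $\theta=\pm\sqrt Z$ with an independent fair sign. Under $\Pi_0$, $Z$ is uniform on $[0,1]$. Under $\Pi_1$, it has density $1+(-1)^{\ell-1}\mathsf P_\ell(2z-1)$, where $\mathsf P_\ell$ is the Legendre polynomial. This is a density because $|\mathsf P_\ell|\le1$ on $[-1,1]$ and $\mathsf P_\ell$ has integral zero.

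By orthogonality, the moments of $\theta$ of order below $2\ell$ agree under the two priors. Rodrigues' formula gives
$$\mathbb E_{\Pi_1}|\theta|-\mathbb E_{\Pi_0}|\theta|=\frac2{(2\ell-1)(2\ell+1)(2\ell+3)}.\tag{11}$$

**Step 2: the markets.** Cut the unit cube into two equal boxes. Let $\psi$ be the distance to the box boundary on one box, and minus that distance on the other. At a uniform point, $\psi$ has a symmetric law with bounded density. So does $\theta\psi$ under $\Pi_0$, since $\mathbb E_{\Pi_0}|\theta|^{-1}=2$.

Choose $J\asymp h^{-1/2}$ points $v_i\in[-\zeta\rho/2,\zeta\rho/2]$, spaced $5w\sqrt h$ apart. Redefine $g_0$, and with it $f_0$ and $\Lambda$, using the quantile function of
$$\tilde\mu=\mu_\rho-h\sum_i\operatorname{Law}_{\Pi_0}(v_i+h\theta\psi)+h\sum_i\delta_{v_i}.$$
The subtracted measures have disjoint supports and densities bounded in terms of $d$ alone. The density of $\mu_\rho$ is at least a constant times $1/\rho$. For small $\rho$, the law $\tilde\mu$ therefore dominates Lebesgue measure on its support, and $g_0$ remains 1-Lipschitz.

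Each set $\{g_0=v_i\}$ is a slab of width $h$. Tile it with $M=h^{1-d}$ cubes, and let $\psi_{ij}$ be the copy of $\psi$ on cube $j$, with its argument rescaled. Define
$$\omega_i(q)=\sum_\pm\omega\Big(\frac{q-q^\pm(v_i)}{w\sqrt h}\Big),\qquad f_\theta=f_0+hq\sum_{i,j}\omega_i(q)\,\theta_{ij}\psi_{ij}(x).$$
The supports $W_i$ of the functions $\omega_i$ are disjoint.

Under the *null prior*, all coefficients are independent with law $\Pi_0$. Under *alternative $i$*, those in slab $i$ have law $\Pi_1$ instead. By construction, under the null prior and a uniform context,
$$g_0+h\sum_{i,j}\theta_{ij}\psi_{ij}\quad\text{has law }\mu_\rho.\tag{12}$$

**Step 3: regret under an alternative.** By (8) and (12), the null expectation of $V(S_{v_i})$ is $\bar V$. Here the bumps in other slabs may be included or omitted, since they have mean zero and do not cross $v_i$. Equations (8) and (11) then give
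$$\mathbb E_iV_\varepsilon\ge\bar V+c_2h^2\ell^{-3}\tag{13}$$
for a constant $c_2>0$.

On cube $j$ of slab $i$,
$$\phi=b_i(q)+hq\,\omega_i(q)\theta_{ij}\psi_{ij},\qquad b_i(q)=-\tfrac12(q-q^+(v_i))(q-q^-(v_i)).$$
The bump changes $\Psi(q)$ by $ch^dH_i(q,\theta_{ij})$, where
$$H_i(q,\theta)=\mathbb E_\psi\big(b_i(q)+hq\,\omega_i(q)\theta\psi\big)_+-b_i(q)_+.$$

This vanishes when $|b_i(q)|>h$, whether or not the factor $\omega_i$ is present. When $|b_i(q)|\le h$, the price is within $O(h)$ of $q^+(v_i)$ or $q^-(v_i)$, so $\omega_i(q)=1$. The factors $\omega_i$ therefore have no effect on $\Psi$. By (12) and Lemma 7(b), the null expectation of $\Psi(q)$ is nonpositive for every $q$.

The function $H_i$ takes values in $[0,h]$ and is nondecreasing in $|\theta|$. Let $\delta_i\le1$ be the Kolmogorov distance between the empirical law of $(|\theta_{ij}|)_j$ and the law of $|\theta|$ under $\Pi_0$. Then
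$$\Psi(q)\le ch^2\sum_i\delta_i\mathbf 1_{W_i}(q).$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\delta_{i'}>s)\le2e^{-2Ms^2}$ for a slab drawn from $\Pi_0$. Hence
$$\mathbb E_i\max_{i'\ne i}\delta_{i'}\lesssim\sqrt{\ell/M}=o(\ell^{-3}).$$
If $N_i$ counts the prices in $W_i$, then (7) and (13) yield
$$\mathbb E_iR_T\ge h^2\big(\tfrac12c_2T\ell^{-3}-c\,\mathbb E_iN_i\big).\tag{14}$$

**Step 4: an alternative that goes unnoticed.** Choose $i$ with $\mathbb E_0N_i\le T/J$. Fix all coefficients except $\theta=\theta_{ij}$. Relative to $\theta=0$, the likelihood ratio of round $t$ has the form $1+\theta A_t$.

Let $\mathcal G_t$ be generated by the preceding history and $p_t$. The conditional law of the price does not depend on $\theta$. Under $\theta=0$, we therefore have the first of the relations
$$\mathbb E[A_t\mid\mathcal G_t]=0,\qquad\mathbb E[A_t^2\mid\mathcal G_t]\le C_2h^{D+2}\mathbf 1\{q_t\in W_i\}.\tag{15}$$
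For the second, note that $A_t=0$ unless $q_t\in W_i$, and consider the two models.

- Under CDP, $|A_t|\lesssim h$, and $A_t=0$ unless $x_t$ lies in the cube. By Proposition 1, that event has probability at most $e^\varepsilon h^d$ given $\mathcal G_t$.
- Under LDP, use the $\nu$-density of $o_t$ from Lemma 8. It is at least 1, and the bump changes it by $O(h^{d+1})$.

Put $n=\lfloor h^{-D-2}/C_2\rfloor$. Stop the history after the $n$th round with a price in $W_i$, or at time $T$. Write the stopped likelihood ratio as
$$\mathcal L(z)=\prod_t(1+zA_t)=\sum_ke_kz^k.$$
For complex $z$, (15) shows that the running value of $|\mathcal L(z)|^2\exp(-C_2|z|^2h^{D+2}N_i)$ is a supermartingale. Thus $\mathbb E|\mathcal L(z)|^2\le e^{|z|^2}$. Parseval's identity on the circle $|z|=2$ gives $\mathbb E|e_k|\le e^22^{-k}$.

By moment matching, replacing the law of this coefficient by $\Pi_1$ changes the law of the stopped history by at most
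$$\sum_{k\ge2\ell}e^22^{-k}=2e^24^{-\ell}$$
in total variation. This holds for all values of the other coefficients. Replacing the $M\le T$ coefficients of slab $i$ one at a time gives total variation $O(T^{-1/3})$.

The stopped history determines whether $N_i\ge n$. Markov's inequality under the null prior therefore gives
$$\mathbb E_iN_i\le n+T\Big(\frac T{Jn}+O(T^{-1/3})\Big)\lesssim T\ell^{-4},$$
where we used $Jn\asymp T\ell^4$ and $n\asymp T\ell^4\sqrt h$. By (14), $\mathbb E_iR_T\gtrsim Th^2\ell^{-3}$. Substituting $h$ proves the lemma. ∎

### 6.4 Completing the Proof of Theorem 3

For $d\le2$, the exponent $\lambda/(\lambda+2)$ is $3/5$ under CDP and $5/7$ under LDP, so Lemma 8 applies. For $d\ge3$, it is $(2D+1)/(2D+5)$, so Lemma 9 applies. ∎

## 7. Conclusion

When the price itself must be private, the best seller randomizes over a finite menu. Formula (2) determines the permanent revenue cost of this protection. Theorems 2 and 3 determine the additional cost of learning, for trusted and untrusted platforms and in every dimension.

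The bounds match up to logarithms for fixed $\varepsilon$. We have not optimized their dependence on $\varepsilon$ or $s_0$, and the upper bound uses the density lower bound in (A1). Removing that assumption, and treating several products, remain open.
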